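# A Short Regret Proof for Kernel-Based Contextual Learning with Concave Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We revisit Congrad, the algorithm of Najjar, Baharav, and Bistritz that uses noisy gradients to learn a map from contexts in $\mathbb{R}^d$ to actions in $\mathbb{R}^k$. Its policies are combinations, with bounded coefficients, of $n$ Lipschitz basis functions on a compact set. For concave rewards with bounded gradients and unbiased noise of finite variance, we give a short, self-contained proof of its $O(T^{\frac{d+1}{d+2}})$ expected regret against the best such policy. The proof treats the kernel as a local average of each basis function and ends with a single telescoping sum. The constant is explicit and contains neither $k$ nor $T$. We need no bounds on the context density, no continuity of the reward in the context, and no orthogonality, and the kernel mass only has to be positive. With step size and bandwidth $t^{-1/2}$, the same proof gives $O(\sqrt{T})$ regret against the same benchmark.

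## KEYWORDS

Contextual learning, Online gradient ascent, Biased gradients

## 1 INTRODUCTION

In contextual learning, an agent sees side information, such as a customer profile or a traffic measurement, before each decision. When contexts are continuous, the agent has to transfer what it learns at one context to others. One way to do so is to partition the context space and run a gradient method in each cell. Li, Chen, and Hong [4] take this route for strongly concave rewards, with a number of cells that grows with the horizon $T$.

Najjar, Baharav, and Bistritz [5] instead store a policy as $n$ coefficients in a fixed basis. Their algorithm, Congrad, spreads each observed gradient over nearby contexts with a shrinking kernel. Their main theorem bounds its expected regret by $BT^{\frac{d+1}{d+2}}$, with $B$ independent of $k$ and $T$, under seven assumptions. The three-page paper [5] states the theorem without proof, and we are not aware of a published proof. We can therefore compare with [5] only in terms of the ingredients required.

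Several of those assumptions are typical of nonparametric estimation: two-sided bounds on the context density, Lipschitz continuity of the reward and its gradient in the context, and a kernel mass of order $\lambda^d$ at bandwidth $\lambda$. Our proof needs none of the corresponding estimates. The observed gradient does not depend on the variable of integration, so the kernel acts only on the basis functions. Averaging a Lipschitz function over radius $\lambda$ changes it by $O(\lambda)$ and does not increase its supremum norm. Congrad is thus stochastic gradient ascent on a box, with bias $O(\lambda)$ and a second moment that stays bounded as $\lambda\to0$. We never compare rewards at two different contexts, and we never change measure.

The rest of the argument is classical. Tracking the squared distance to a comparator is the method of Zinkevich [8], and its stochastic form appears in [2, 6]. That gradient bias costs at most its size times the diameter of the domain is also known; see Hu et al. [3] and Cutkosky and Busa-Fekete [1, Proposition 1]. These are the arguments closest to ours. In reinforcement learning, Paternain, Bazerque, and Ribeiro [7] likewise view a projected kernel update as a biased gradient step. Our contribution is the reduction of Congrad to this standard calculation, which we carry out in full without invoking any of these results.

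## 2 PROBLEM FORMULATION

We use the model of [5]. Contexts lie in a compact set $C\subset\mathbb{R}^d$, and the reward $r:\mathbb{R}^k\times C\to\mathbb{R}$ is measurable and differentiable in the action. Given $M>0$ and basis functions $\phi_1,\dots,\phi_n:C\to\mathbb{R}^k$, the policy class is

$$\Pi=\Big\{\sum_{i=1}^n\gamma_i\phi_i \;\Big|\; \gamma\in[-M,M]^n\Big\}.$$

In round $t$, the agent sees $c_t\in C$ and plays $y_t=\pi_t(c_t)$ for its current policy $\pi_t\in\Pi$. Its feedback is

$$G_t=g_t+\epsilon_t,\qquad g_t:=\nabla_x r(y_t,c_t).$$

The expected regret against a fixed $\pi^*\in\Pi$ is $\sum_{t=1}^T\rho_t$, where

$$\rho_t:=\mathbb{E}\big[r(\pi^*(c_t),c_t)-r(\pi_t(c_t),c_t)\big].$$

In [5], the contexts are IID and $\pi^*$ maximizes the expected reward over $\Pi$. We allow any context process and any fixed $\pi^*\in\Pi$.

Let $\mathcal{F}_t$ be the $\sigma$-algebra generated by $c_1,\dots,c_t$ and $\epsilon_1,\dots,\epsilon_{t-1}$. Our first assumption says that the feedback is unbiased. The unbiased IID noise model of [5, Assumption 2] satisfies it with $\sigma^2=\mathbb{E}\|\epsilon_1\|^2$.

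**Assumption A.** *For every $t$, $\mathbb{E}[\epsilon_t\mid\mathcal{F}_t]=0$ and $\mathbb{E}\|\epsilon_t\|^2\le\sigma^2<\infty$.*

For the reward, we keep Assumptions 3 and 4 of [5].

**Assumption B.** *For every $c\in C$, the function $r(\cdot,c)$ is concave, and $\|\nabla_x r(\pi(c),c)\|\le G'$ for all $\pi\in\Pi$.*

For the basis, we keep Assumption 6 of [5].

**Assumption C.** *The functions $\phi_1,\dots,\phi_n$ are $L'$-Lipschitz on $C$.*

Since $C$ is compact, $\Phi:=\max_i\max_{c\in C}\|\phi_i(c)\|$ is finite.

## 3 CONGRAD: GRADIENT ASCENT WITH AN AVERAGED BASIS

Algorithm 1 restates Congrad. Its kernel is $K_t(c,c')=\kappa(\|c-c'\|/\lambda_t)$, where $\kappa:[0,\infty)\to[0,1]$ is non-increasing and vanishes on $(1,\infty)$. The normalizer is $\overline K_t(c_t)=\int_C K_t(c,c_t)\,dc$.

---

**Algorithm 1** Congrad [5]

**Input:** basis $\{\phi_i\}$, bound $M$, step sizes $\{\eta_t\}$, kernels $\{K_t\}$ with bandwidths $\{\lambda_t\}$

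**Initialize:** any fixed $\gamma_1\in[-M,M]^n$

**For** $t=1,2,\dots$:

1. See $c_t$, play $y_t=\pi_t(c_t)=\sum_i\gamma_{i,t}\phi_i(c_t)$, and obtain $G_t$.
2. For $i=1,\dots,n$, set

$$\gamma_{i,t+1}=\mathrm{Proj}_{[-M,M]}\Big(\gamma_{i,t}+\eta_t\int_C\frac{K_t(c,c_t)}{\overline K_t(c_t)}\langle G_t,\phi_i(c)\rangle\,dc\Big).$$

---

Our last assumption only asks that the update be defined.

**Assumption D.** *For every $t$, $\overline K_t(c_t)>0$ almost surely.*

This holds in [5]: Assumption 7 there makes $\overline K_t$ positive outside a null set, and Assumption 1 gives $c_t$ a density. Hence the hypotheses of [5] imply Assumptions A–D.

We can now state and prove the regret bound.

**Theorem 1 (Regret of Congrad).** *Let Assumptions A–D hold, fix $a\in[\frac12,1)$, and run Algorithm 1 with $\eta_t=t^{-a}$ and $\lambda_t=t^{a-1}$. Then, for every $\pi^*\in\Pi$ and every $T\ge1$,*

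$$\sum_{t=1}^T\mathbb{E}\big[r(\pi^*(c_t),c_t)-r(\pi_t(c_t),c_t)\big]\le BT^a,$$

*where*

$$B=n\big(2M^2+4MG'L'+\Phi^2(G'^2+\sigma^2)\big).$$

The choice $a=\frac{d+1}{d+2}$ gives $\eta_t=t^{-\frac{d+1}{d+2}}$ and $\lambda_t=t^{-\frac1{d+2}}$, and yields Theorem 1 of [5]. The choice $a=\frac12$ gives the bound $B\sqrt T$.

*Proof.* Write $\pi^*=\sum_i\gamma_i^*\phi_i$ with $\gamma^*\in[-M,M]^n$, and set

$$\Delta_{i,t}=\gamma_i^*-\gamma_{i,t},\qquad D_t=\tfrac12\,\mathbb{E}\sum_i\Delta_{i,t}^2 .$$

Then $|\Delta_{i,t}|\le2M$ and $0\le D_t\le2nM^2$.

**The kernel.** The integral in Algorithm 1 equals $\langle G_t,\psi_{i,t}\rangle$, where

$$\psi_{i,t}=\int_C\frac{K_t(c,c_t)}{\overline K_t(c_t)}\,\phi_i(c)\,dc .$$

This is an average of $\phi_i$ over points of $C$ within distance $\lambda_t$ of $c_t$, so

$$\|\psi_{i,t}\|\le\Phi,\qquad\|\psi_{i,t}-\phi_i(c_t)\|\le L'\lambda_t. \tag{1}$$

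**One round.** Since $\pi^*(c_t)-y_t=\sum_i\Delta_{i,t}\phi_i(c_t)$, concavity and (1) give

$$\rho_t\le\mathbb{E}\sum_i\Delta_{i,t}\langle g_t,\phi_i(c_t)\rangle\le\mathbb{E}\sum_i\Delta_{i,t}\langle g_t,\psi_{i,t}\rangle+2nMG'L'\lambda_t. \tag{2}$$

Projecting onto $[-M,M]$ cannot increase the distance to $\gamma_i^*$, so

$$\Delta_{i,t+1}^2\le\big(\Delta_{i,t}-\eta_t\langle G_t,\psi_{i,t}\rangle\big)^2 .$$

Expand the square, sum over $i$, and take expectations. As $\Delta_{i,t}$, $\psi_{i,t}$, and $g_t$ are bounded and $\mathcal{F}_t$-measurable, Assumption A removes the noise from the cross term and gives $\mathbb{E}\|G_t\|^2\le G'^2+\sigma^2$. With (1), we obtain

$$\mathbb{E}\sum_i\Delta_{i,t}\langle g_t,\psi_{i,t}\rangle\le\frac{D_t-D_{t+1}}{\eta_t}+\frac{n}{2}\,\Phi^2(G'^2+\sigma^2)\,\eta_t. \tag{3}$$

**The sum.** Let $w_t=t^a-(t-1)^a$. Since $\frac12\le a<1$, we have $w_t\ge at^{a-1}$, and thus $\eta_t\le\lambda_t\le2w_t$. Also, $D_t/\eta_t=t^aD_t\le(t-1)^aD_t+2nM^2w_t$. Substituting (3) into (2) therefore gives

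$$\rho_t\le(t-1)^aD_t-t^aD_{t+1}+Bw_t .$$

Summed over $t=1,\dots,T$, the right side telescopes to $BT^a-T^aD_{T+1}\le BT^a$. $\square$

**Remark (Independence of $k$).** The action dimension does not enter through $\Phi$. Let $N=\max_i\|\phi_i\|_{L^2(\mu)}$, where $\mu$ is the uniform probability measure on $C$ used in [5], so that $N=1$ for an orthonormal basis. Each $\phi_i$ has norm at most $N$ at some point of $C$, and hence $\Phi\le N+L'\operatorname{diam}C$.

Any constant that is independent of $k$ must depend on $n$, $M$, and the scale of the basis, as ours does. Take $k=n$, the constant orthogonal basis $\phi_i\equiv Ne_i$, the reward $r(x,c)=n^{-1/2}\sum_jx_j$, no noise, and $\gamma_1=0$. Then $G'=1$ and $L'=0$, while the first round alone has regret $MN\sqrt n$ against the optimal policy.

## REFERENCES

[1] Ashok Cutkosky and Róbert Busa-Fekete. 2018. Distributed stochastic optimization via adaptive SGD. In *Advances in Neural Information Processing Systems* 31. arXiv:1802.05811.

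[2] Abraham D. Flaxman, Adam Tauman Kalai, and H. Brendan McMahan. 2005. Online convex optimization in the bandit setting: gradient descent without a gradient. In *ACM-SIAM Symposium on Discrete Algorithms*. 385–394.

[3] Xiaowei Hu, Prashanth L.A., András György, and Csaba Szepesvári. 2016. (Bandit) convex optimization with biased noisy gradient oracles. In *AISTATS*. Extended version: arXiv:1609.07087.

[4] Wenhao Li, Ningyuan Chen, and L. Jeff Hong. 2019. A dimension-free algorithm for contextual continuum-armed bandits. arXiv:1907.06550.

[5] Mohsen Najjar, Tavor Baharav, and Ilai Bistritz. 2026. Low complexity online contextual learning with continuous actions. In *Proc. of the 25th International Conference on Autonomous Agents and Multiagent Systems (AAMAS 2026)*. IFAAMAS, 3 pages.

[6] Arkadi Nemirovski, Anatoli Juditsky, Guanghui Lan, and Alexander Shapiro. 2009. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization* 19, 4 (2009), 1574–1609.

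[7] Santiago Paternain, Juan Andrés Bazerque, and Alejandro Ribeiro. 2020. Policy gradient for continuing tasks in non-stationary Markov decision processes. arXiv:2010.08443.

[8] Martin Zinkevich. 2003. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*. 928–936.
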